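# Unmixing Without a Noise Model: Rigidity and Exact Recovery of Sparse Generative Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrument that measures a mixture returns a sparse combination of component profiles plus an error of its own. Existing guarantees for the profiles either assume a structure for that error or stop at an accuracy set by its size. This paper treats the noise law as an unknown probability measure. The pool of profiles may be overcomplete, its active size is unknown, and supports and concentrations may be dependent. We prove three results.

First, noise cannot create rotational ambiguity. If the noise has all exponential moments, then at every signal-to-noise ratio only finitely many pools in a compact model with isolating supports are compatible with the data law. With exponential tails a continuum can occur.

Second, one criterion, which takes no information about the noise, selects the true pool and count exactly. The noise may be the sum of an arbitrary small part and a part of any size from a class that contains the Gaussian laws, the light-tailed elliptical laws, and a residual set of densities.

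Third, the empirical criterion is strongly consistent. When the supports of full size separate the components, it attains the rate $M^{-1/2}\log M$ from $M$ samples for an open dense set of concentration laws.

## 1 Introduction

The spectrum of a chemical sample has two authors, the sample and the instrument. The sample contributes a few component profiles, weighted by concentrations. The instrument contributes noise, which can be skewed, correlated across channels, and far from Gaussian. Multivariate curve resolution (MCR), like dictionary learning, must recover the profiles from observations

$$
x=\sum_{i\in A}c_i s_i+\varepsilon ,\qquad |A|\le k, \tag{1}
$$

in which the support $A$, the concentrations $c$, and the noise $\varepsilon$ are all hidden.

Chang and Chen (2025) make the generative process behind (1) the object of inference. They show that no estimator decodes every sample, and that the process and its component count are nevertheless recovered in the limit. Their consistency theorem assumes that the noise law is known exactly. They remark, without proof, that the profiles and the count remain recoverable when it is not. They also observe that methods for finding the count all depend on some statement about the noise. This paper asks whether such a statement is needed.

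There is reason to expect that it is. The data supply one unknown function of $d$ variables, and the noise law is another. If the pool is rotated slightly, one can try to absorb the change by deconvolving a new noise law. For noise with exponential tails this can succeed, even when the noise variance is arbitrarily small.

For lighter tails it always fails. Convolution multiplies Laplace transforms, so noise can add complex zeros but cannot move those of the signal. The zero set of a sparse signal contains sheets that run to infinity at right angles to the span of each support. A competing process that shares a small piece of such a sheet shares all of it. If its span is tilted by an angle $\delta$, it fails to vanish on the sheet at distance $1/\delta$. The contributions are as follows.

- **No rotational ambiguity, at any noise level.** Under every noise law with all exponential moments, the pool is locally rigid and the compatible pools form a finite list. The tail condition is sharp (Theorem 1).
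- **Exact identification.** An index that measures complex zeros selects the true pool and count (Theorem 2, Proposition 2). The result holds for every process with isolating supports, with no genericity, incoherence, or independence assumption.
- **An estimator with no noise input.** One estimator is strongly consistent for the pool and the count. For generic concentration laws its rate is parametric up to a logarithm, although both the noise law and the concentration law are infinite-dimensional unknowns (Theorem 3).

## 2 Related Work

**When does a dictionary survive noise?** Noiseless uniqueness under a spark condition is due to Aharon et al. (2006) and Hillar and Sommer (2015). Peng et al. (2026) allow competitors of other sizes and sparsities. For noise of arbitrary form, Garfinkle and Hillar (2019) bound the dictionary error by a multiple of the noise level, and that bound does not vanish with more samples. Exact recovery uses a known noise law in Chang and Chen (2025). For mixtures on low-dimensional subspaces it uses a parametric family of noise kernels in Chakraborty and Nguyen (2026). Theorems 2 and 3 give zero limiting error without a parametric noise model.

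**When can unknown noise be removed?** Reiersøl (1950) identifies a linear relation under Gaussian or independent errors. Delaigle and Hall (2016) use symmetry of the noise. The closest work is that of Gassiat et al. (2022), who identify a multivariate signal when the noise splits into two independent blocks. Capitao-Miniconi et al. (2023) estimate low-dimensional supports in that setting at logarithmic rates. Their identifiability theorem needs no tail condition on the noise, but it rests on the independence of the blocks. We assume light tails and drop both independence and symmetry.

**Zeros as data.** Separating a convolution by its complex zero sheets is the idea of Lane and Bates (1987) in image processing. Rubel et al. (1978) prove irreducibility for sums of at least three entire functions of separate variables. The transforms here can have infinitely many irreducible factors, as they do when components occur independently, and our proofs do not use irreducibility. Four further devices are borrowed:

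- The index of §3 is an analogue of the Mahler measure.
- Hiding a signed measure under a slowly decaying density, as in Theorem 1(c), follows the spirit of Ruzsa and Székely (1985).
- Lemma 5 adapts the division argument familiar from the Pompeiu problem (Brown et al., 1973).
- Lemma 6 differentiates a family of solutions in the manner of Terracini's lemma.

To our knowledge, the rigidity of the spans (Lemma 3) and the three theorems are new.

## 3 The Generative Model with Unknown Noise

Fix $N\ge2$, $1\le k\le d-2$, and $0\le c_{\min}<c_{\max}$.

**Processes.** A *pool* $S=(s_1,\dots,s_N)$ consists of unit vectors in $\mathbb R^d$ such that every set of at most $2k$ of them is linearly independent. This is the spark condition, and $N$ may exceed $d$. Write $S_A$ for the matrix of columns indexed by $A$, and $V_A$ for their span. For $|A|,|B|\le k$ the condition gives

$$
V_A\cap V_B=V_{A\cap B},\qquad s_j\notin V_A\ \text{ for } j\notin A. \tag{2}
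$$

A *latent law* $\mu$ is a probability law on pairs $(A,c)$ with $|A|\le k$ and $c\in[c_{\min},c_{\max}]^A$. Its restriction $\mu_A$ to each nonempty support must be absolutely continuous on $\mathbb R^A$. A *process* is a pair $G=(S,\mu)$, and $\nu_G$ is the law of $S_Ac$. Processes converge when their pools converge and their latent laws converge weakly.

A support *occurs* if $\mu_A\ne0$. A component is *active* if it belongs to an occurring support. The *active pool* is the set of active profiles, and its size is the *count*. Two processes agree *up to relabeling* if a permutation of the slots matches their active profiles and their latent laws.

**Definition 1 (Richness; model class).** A process is *rich* if it has at least two active components and each active $i$ has an *isolating pair*: two occurring supports, possibly equal, whose intersection is $\{i\}$. A *model class* $\Pi$ is a compact set of processes in which every active component has probability at least some fixed $\rho>0$.

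For example, a spark margin, a bound on the concentration densities, and the floor $\rho$ define a model class. All of these conditions concern the signal. Because of the floor, the active set is eventually constant along any convergent sequence in $\Pi$ and equals that of the limit.

**Noise.** The noise has law $\varphi$ and is independent of $(A,c)$, so the data law is $P=\nu_{G^*}*\varphi$ for the true process $G^*$. A law is *light-tailed* if $\mathbb E e^{\lambda\|x\|}<\infty$ for every $\lambda$. Its transform $z\mapsto\mathbb E e^{z\cdot x}$ is then entire on $\mathbb C^d$, where the dot is bilinear. Write $F_G,\Phi,\Psi$ for the transforms of $\nu_G,\varphi,P$. Then $\Psi=F_{G^*}\Phi$.

**Definition 2 (Explanation).** A process $G$ *explains* a light-tailed law $P$ if $\Psi/F_G$ is entire.

Suppose $P=\nu_G*\varphi'$ for any probability law $\varphi'$. Since $\nu_G$ has compact support, $\varphi'$ is light-tailed, and so $G$ explains $P$. Statements about all explanations therefore put no restriction on a competitor's noise.

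**The index.** Let $\gamma$ be the probability measure on $\mathbb C^d$ with density proportional to $e^{-\|z\|^4}$. For an entire function $f$ with $f(0)=1$, set

$$
\mathcal J(f)=\int\log|f|\,d\gamma, \tag{3}
$$

integrating over spheres first. Write $\mathcal J(G)=\mathcal J(F_G)$ and $\mathcal J(\varphi)=\mathcal J(\Phi)$. Let $Z(f)$ denote the zero set of $f$, and $\mathbb B_R$ the open ball of radius $R$ in $\mathbb C^d$.

**Proposition 1 (The index measures zeros).**
*(a) $\mathcal J(f)\in[0,\infty]$ and $\mathcal J(fg)=\mathcal J(f)+\mathcal J(g)$.*
*(b) For every $R$ there is $j(R)>0$ such that $\mathcal J(f)<j(R)$ implies $Z(f)\cap\mathbb B_R=\emptyset$. Moreover $\mathcal J(f)=0$ exactly when $f$ has no zeros.*
*(c) The map $G\mapsto\mathcal J(G)$ is bounded and upper semicontinuous.*

The proof is Jensen's formula and is given in Appendix A.

## 4 What Noise Cannot Hide: The Theory

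Theorem 1 describes the set of explanations under a tail condition alone. Theorem 2 locates the truth in that set. Their proofs are in Appendices B and C.

### 4.1 The Set of Explanations

**Theorem 1 (Rigidity at every noise level).** *Let $P$ be any light-tailed law.*

*(a) Suppose $G_n\to G$ and every $G_n$ explains $P$. Then $G$ explains $P$. For all large $n$, each occurring support of $G$ has exactly the same span in $G_n$ as in $G$. If $G$ is rich, each of its active profiles is exactly the same in $G_n$.*

*(b) If all members of a model class are rich, the explanations of $P$ in that class have only finitely many active pools.*

*(c) No fixed exponential moment can replace the tail condition. For all $\lambda,\sigma>0$ there are a rich process $(S,\mu)$ and a centered noise law $\varphi$ with $\mathbb Ee^{\lambda\|\varepsilon\|}<\infty$ and $\mathbb E\|\varepsilon\|^2\le\sigma^2$ such that, for every rotation $Q$ near the identity,*

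$$
\nu_{(S,\mu)}*\varphi=\nu_{(QS,\mu)}*\varphi_Q
$$

*for some probability law $\varphi_Q$.*

Part (b) applies, for instance, when the class requires isolating pairs of probability at least a fixed $p>0$. The noise may be arbitrarily stronger than the signal.

"Finitely many" cannot be improved to "one". If the data are the sum of two independent processes, either can be called the signal and the other the noise. Uniqueness must therefore limit how much of the noise resembles a mixture.

### 4.2 A Criterion That Selects the Pool

**Definition 3 (Admissible noise).** A light-tailed law is *coprime* to $\Pi$ if the zero set of its transform shares no irreducible component with $Z(F_G)$ for any $G\in\Pi$. A light-tailed law is *$\kappa$-admissible* if it equals $\varphi_0*\varphi_1$, where $\varphi_0$ is coprime to $\Pi$ and $\mathcal J(\varphi_1)\le\kappa$.

The criterion prefers the explanation of largest index. By additivity, this leaves as few zeros as possible to the noise.

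**Theorem 2 (Exact identification).** *Let $G^*\in\Pi$ be rich. There is $\kappa>0$, depending only on $G^*$ and $\Pi$, with the following property. Let $P=\nu_{G^*}*\varphi$ with $\varphi$ $\kappa$-admissible.*

*(a) Every explanation $G\in\Pi$ with $\mathcal J(G)\ge\mathcal J(G^*)-\kappa$ has exactly the active pool of $G^*$, and hence its count. This covers every explanation of maximal index. It also covers every $G\in\Pi$ with $P=\nu_G*\varphi'$ for a $\kappa$-admissible $\varphi'$.*

*(b) If $\varphi$ is itself coprime to $\Pi$, every explanation of maximal index in $\Pi$ is $G^*$ up to relabeling. The latent law and the noise law are then identified as well.*

The next result shows how wide the admissible class is. A centered vector is sub-Gaussian with proxy $\sigma$ if $\mathbb Ee^{t\cdot\varepsilon}\le e^{\sigma^2\|t\|^2/2}$ for all real $t$.

**Proposition 2 (The noise laws covered).** *The following light-tailed laws are coprime to $\Pi$, whatever their size:*

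1. *infinitely divisible laws, including all Gaussian laws;*
2. *elliptical laws with nonsingular scatter matrix and any radial law;*
3. *laws carried by a subspace $Y$ with $Y\cap(V_A+V_B)=\{0\}$ for all occurring supports $A,B$ of each $G\in\Pi$;*
4. *finite convolutions of coprime laws;*
5. *for each $a>0$, a dense $G_\delta$ subset of the probability densities in $L^1(e^{a\|x\|^2}dx)$.*

*If $\varphi_1$ is the law of a finite sum of independent centered sub-Gaussian vectors with proxies $\sigma_l$ and otherwise arbitrary laws, then*

$$
\mathcal J(\varphi_1)\le\frac12\Big(\sum_l\sigma_l^2\Big)\int_{\|z\|\ge 1/(3\max_l\sigma_l)}\|z\|^2\,d\gamma . \tag{4}
$$

The proof is in Appendix D. With one summand, (4) admits every sub-Gaussian law below a fixed positive level. With many summands, it admits any total level, provided the individual disturbances are small enough. Item 3 covers baseline drift in a subspace that the profiles avoid. Items 3 and 4 cover independent channels with arbitrary light-tailed laws, provided no coordinate vector is a combination of $2k$ profiles of a pool in $\Pi$.

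## 5 An Estimator with No Noise Input

From independent samples $x^{(1)},\dots,x^{(M)}$ form

$$
\Psi_M(z)=\frac1M\sum_{m=1}^M e^{z\cdot x^{(m)}},\qquad \eta_M=\frac{\log M}{\sqrt M}.
$$

Call $G\in\Pi$ *feasible* if

$$
\|\Psi_M-F_GU\|_{L^2(\gamma)}\le\eta_M\quad\text{for some entire function }U. \tag{5}
$$

Let $\hat G_M$ be any feasible process whose index is within $1/M$ of the supremum over feasible processes. If none is feasible, choose $\hat G_M$ arbitrarily. The definition contains no noise level and no noise family.

**Theorem 3 (Consistency and rate).** *In the setting of Theorem 2, suppose the noise is sub-Gaussian after centering, with unknown proxy. Write $G^*=(S,\mu^*)$.*

*(a) Almost surely, the count of $\hat G_M$ is correct for all large $M$, and its active profiles converge to those of $G^*$ up to relabeling. If $\varphi$ is coprime to $\Pi$, its latent law converges as well.*

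*(b) Suppose the active profiles span at least $k+2$ dimensions and each has an isolating pair of supports of size exactly $k$. Let $\mathcal M$ be the set of latent laws with the same occurring supports as $\mu^*$, under total variation distance. There is an open dense set $\mathcal O\subset\mathcal M$, depending only on $S$ and these supports, with the following property. If $\mu^*\in\mathcal O$, then $\kappa$ can be chosen so that almost surely, after relabeling,*

$$
\max_{i\ \mathrm{active}}\|\hat s_i-s_i\|=O\!\left(\frac{\log M}{\sqrt M}\right).
$$

The proof is in Appendix E. The exponent $1/2$ cannot be improved uniformly over nearby pools, even with known nonsingular Gaussian noise. Indeed, by convexity, rotating the pool by an angle $\delta$ changes the data law by $O(\delta^2)$ in Kullback–Leibler divergence.

## 6 Discussion

**What removing the noise model established.** The remark of Chang and Chen (2025) needs two qualifications. Exponential tails can restore a continuum of pools, and noise that is itself a mixture can supply a second pool. For light tails the first failure never occurs, and for admissible noise the index excludes the second. For a residual set of noise densities, even the concentration law is recovered. Some assumption on the noise is unavoidable, but the method needs no description of it.

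**Scope and open questions.** Compared with the known-noise theorem, we require absolutely continuous concentrations and a prevalence floor throughout the model class. We also require $k\le d-2$ and two active components. The noise must be independent of the signal. The threshold $\kappa$ and the constant in the rate come from compactness and are not explicit. The estimator is not claimed to be computable in polynomial time. Genericity of the signal enters only in Theorem 3(b), and we do not know whether it can be removed there.

## A Analytic Tools and Proof of Proposition 1

Convergence of holomorphic functions is locally uniform throughout. Since $\|S_Ac\|\le kc_{\max}$, convergence $G_n\to G$ implies $F_{G_n}\to F_G$. We use three standard facts (Chirka, 1989; Lelong and Gruman, 1986).

- **(F1) Components.** The zero set of an entire $f\not\equiv0$ is a locally finite union of irreducible hypersurfaces, each with a multiplicity. Each component has points on no other component. An entire function that vanishes on a nonempty open piece of a component vanishes on all of it. The quotient $g/f$ is entire exactly when every component of $Z(f)$ has at least the same multiplicity in $g$.
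- **(F2) Hurwitz.** If $f_n\to f\not\equiv0$ on a domain and $f(y)=0$, then $f_n$ has zeros $y_n\to y$.
- **(F3) Jensen and Lelong.** Let $f(0)=1$, and let $a_f(t)$ be the area of $Z(f)\cap\mathbb B_t$, counted with multiplicity. The mean of $\log|f|$ on the sphere of radius $r$ is $m_f(r)=C_d\int_0^r a_f(t)\,t^{1-2d}dt$. A unit ball centered at a zero contains area at least $c_d>0$.

**Proof of Proposition 1.** By (F3), $m_f\ge0$. Also $m_{fg}=m_f+m_g$. This gives (a).

If $f$ has a zero in $\mathbb B_R$, then $a_f(t)\ge c_d$ for $t\ge R+1$. Hence $m_f(r)$ is at least a positive constant depending only on $R$ and $d$ for all $r\ge R+2$. If $f$ has no zeros, then $m_f=0$. This gives (b).

Finally $\log|F_G(z)|\le kc_{\max}\|z\|$, so Fatou's lemma gives (c). ∎

**Lemma 1 (Division).** *Let $f_n\to f\not\equiv0$ on a domain $\Omega\subset\mathbb C^p$. Each $y\in\Omega$ has a neighborhood $K$, a compact set $K'\subset\Omega$, and a constant $C$ such that*

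$$
\sup_K|h|\le C\sup_{K'}|f_nh|
$$

*for all holomorphic $h$ on $\Omega$ and all large $n$. Consequently, if $h_n$ is holomorphic and $f_nh_n\to g$, then $h_n\to h$ with $fh=g$.*

*Proof.* Choose a closed complex disc in $\Omega$, centered at $y$, on whose boundary $f\neq0$. For large $n$, $|f_n|$ is bounded below on the boundaries of all small translates of this disc. The maximum principle on each translate gives the bound. The functions $h_n$ are therefore locally bounded. Every subsequential limit solves $fh=g$, which determines it. ∎

**Lemma 2 (Zeros determine the signal).** *(i) Let a nonzero finite positive measure on $\mathbb R$ have compact support and not be concentrated at one point. Then its transform has a zero, and this zero is not real. (ii) If $F_{G'}/F_G$ is entire and has no zeros, then $\nu_{G'}$ is a translate of $\nu_G$.*

*Proof.* (i) By Hadamard's factorization theorem, a zero-free function of exponential type is $e^{a\tau+b}$. This is the transform of a point mass. On the real axis the transform is positive.

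(ii) Write the quotient as $e^g$ with $g(0)=0$. On each complex line through the origin, the two transforms have exponential type and the same zeros. Hadamard's theorem makes $g$ linear on that line. Thus $g(z)=a\cdot z$, where $a=\nabla g(0)$ is the difference of the two means. ∎

## B Proof of Theorem 1

Layer I shows that shared zeros fix the spans. Layer II shows that nearby explanations share zeros.

### Layer I: a sheet that runs to infinity

**Lemma 3 (Rigidity).** *Let $G_n=(S_n,\mu_n)\to G=(S,\mu)$, and write $F_n,F$ for their transforms. Suppose that for every $R$, $F_n$ vanishes on $Z(F)\cap\mathbb B_R$ for all large $n$. Then for each occurring support $A$ of $G$, the columns of $S_{n,A}$ span $V_A$ for all large $n$. If $G$ is rich, then $s_{n,i}=s_i$ for each active $i$ and all large $n$.*

*Proof.* Fix a nonempty occurring $A$. By (2), $V_A^\perp$ has a basis of vectors $u$ with $u\cdot s_j\ne0$ for all $j\notin A$. Fix one such $u$. For the first claim it suffices to prove that $S_{n,A}^\top u=0$ for large $n$.

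Suppose not. Along a subsequence,

$$
0<\delta_n:=\|S_{n,A}^\top u\|\to0,\qquad S_{n,A}^\top u/\delta_n\to e\in\mathbb R^A,\qquad \|e\|=1 .
$$

*Step 1 (a zero in the direction of the tilt).* Choose $\theta\in\mathbb R^d$ with $S_A^\top\theta=e$. With $e_B$ the restriction of $e$ to $B$, set

$$
h(\tau)=\sum_{B\subseteq A}\int \exp(\tau\, e_B\cdot c)\,\mu_B(dc).
$$

This is the transform of a compactly supported positive measure. The term $B=A$ gives that measure a nonzero absolutely continuous part. By Lemma 2, $h$ has a zero $\tau_0$, of some multiplicity $m$. Put $z_0=\tau_0\theta$.

*Step 2 (the sheet).* Let $f(\tau,t)=F(\tau\theta+\mathrm itu)$. The supports $B\subseteq A$ contribute exactly $h(\tau)$, because $S_B^\top u=0$. Every other support has $S_B^\top u\ne0$, so its contribution tends to zero as $t\to\infty$ by the Riemann–Lebesgue lemma. The functions $f(\cdot,t)$ are locally bounded, uniformly in real $t$. Hence $f(\cdot,t)\to h$ locally uniformly.

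Take a closed disc $\Delta$ centered at $\tau_0$ that contains no other zero of $h$. By Rouché's theorem there is $T$ such that, for $t\ge T$, the function $f(\cdot,t)$ has no zero on $\partial\Delta$ and exactly $m$ zeros $\tau_1(t),\dots,\tau_m(t)$ inside. These zeros tend to $\tau_0$ as $t\to\infty$.

*Step 3 (continuation along the sheet).* The function

$$
q_n(t)=\sum_{l=1}^mF_n(\tau_l(t)\theta+\mathrm itu)
=\frac1{2\pi \mathrm i}\oint_{\partial\Delta}F_n(\tau\theta+\mathrm itu)\,\frac{\partial_\tau f(\tau,t)}{f(\tau,t)}\,d\tau
$$

is real-analytic on $(T,\infty)$. For $T<t<T+1$, the points in the sum lie in $Z(F)\cap\mathbb B_R$ for a fixed $R$. So there is $n_0$ such that, for $n\ge n_0$, $q_n$ vanishes on this interval. It then vanishes on all of $(T,\infty)$.

The $\tau$-derivative of $F_n(\tau\theta+\mathrm itu)$ is bounded on $\Delta$, uniformly in $n$ and real $t$. Comparing $q_n(t)=0$ with $mF_n(z_0+\mathrm itu)$ gives

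$$
\sup_{n\ge n_0}|F_n(z_0+\mathrm itu)|\le C\max_l|\tau_l(t)-\tau_0|\longrightarrow0\qquad(t\to\infty). \tag{6}
$$

*Step 4 (the scale $1/\delta_n$).* Fix $0<a<b$ and put $\chi(\xi)=\int_a^be^{\mathrm iy\xi}dy$. This function is bounded and continuous, and it tends to zero at infinity. Set $t=y/\delta_n$ in (6) and integrate over $y\in[a,b]$:

$$
\sum_B\int \exp(z_0\cdot S_{n,B}c)\,\chi\!\left(\frac{u\cdot S_{n,B}c}{\delta_n}\right)\mu_{n,B}(dc)\longrightarrow0 . \tag{7}
$$

For $B\subseteq A$, the integrand converges uniformly to $\exp(\tau_0e_B\cdot c)\,\chi(e_B\cdot c)$.

For $B\not\subseteq A$, the integrand is bounded. For each $\zeta>0$ it tends to zero uniformly outside the closed slab $\{|u\cdot S_Bc|\le\zeta\}$. By weak convergence, the upper limit of the $\mu_{n,B}$-mass of this slab is at most its $\mu_B$-mass. That mass tends to zero with $\zeta$, by absolute continuity. So these terms tend to zero.

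The limit in (7) is therefore

$$
\int_a^b h(\tau_0+\mathrm iy)\,dy=0 .
$$

Since $a$ and $b$ are arbitrary, $h$ vanishes on a half-line, and hence identically. This contradicts $h(0)>0$.

*Step 5 (profiles).* Let $A_1,A_2$ isolate $i$. For large $n$, $s_{n,i}\in V_{A_1}\cap V_{A_2}=\mathbb Rs_i$. Both are unit vectors and $s_{n,i}\to s_i$, so they are eventually equal. ∎

### Layer II: nearby explanations share zeros

**Proof of part (a).** Lemma 1 applied to $F_n\cdot(\Psi/F_n)=\Psi$ shows that $G$ explains $P$.

Let $Y$ be a component of $Z(F)$. It is also a component of $Z(\Psi)$. By (F1), some point of $Y$ has a neighborhood that meets no other component of $Z(\Psi)$. By (F2), $F_n$ has a zero in this neighborhood for large $n$. The set $Z(F_n)$ is a union of components of $Z(\Psi)$, so it contains $Y$.

Only finitely many components of $Z(F)$ meet a given ball. Thus Lemma 3 applies. ∎

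**Proof of part (b).** Suppose there are explanations $G_n\in\Pi$ with pairwise distinct active pools. A subsequence converges to a rich $G\in\Pi$. The active sets eventually equal that of $G$, by the floor. The active profiles eventually equal those of $G$, by part (a). This is a contradiction. ∎

**Proof of part (c).** Put $\Lambda=\lambda+1$ and $b=c_{\max}$.

*Step 1 (an invertible signal).* Let exactly the supports $\emptyset,\{1\},\{2\}$ occur, with uniform concentrations. This process is rich. Write its signal law as $\nu=p(\delta_0+\alpha)$, where $p$ is the probability of $\emptyset$. Take $p$ so close to one that $\alpha(\mathbb R^d)e^{\Lambda b}\le1/2$.

The norm $\|\beta\|_\Lambda=\int e^{\Lambda\|x\|}|\beta|(dx)$ on signed measures is submultiplicative under convolution. So each rotated law $\nu_Q$ has the convolution inverse

$$
\nu_Q^{-1}=p^{-1}\sum_{n\ge0}(-\alpha_Q)^{*n},\qquad \|\nu_Q^{-1}\|_\Lambda\le2/p .
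$$

*Step 2 (the noise).* Mix a narrow centered Gaussian density with a small multiple of the density proportional to $\exp(-\Lambda\sqrt{1+\|x\|^2})$. The resulting density $\varphi$ has the required moments. It also satisfies

$$
\varphi(x)\ge c_1e^{-\Lambda\|x\|},\qquad\|\nabla\varphi(x)\|\le C_1e^{-\Lambda\|x\|}.
$$

*Step 3 (absorbing the rotation).* Set

$$
\varphi_Q=\varphi+\varphi*(\nu-\nu_Q)*\nu_Q^{-1}.
$$

Then $\nu_Q*\varphi_Q=\nu*\varphi$ and $\int\varphi_Q=1$. The mean value theorem and Step 1 give

$$
|\varphi_Q(x)-\varphi(x)|\le\frac2p\,C_1be^{\Lambda b}\,\|Q-\mathrm{Id}\|\,e^{-\Lambda\|x\|}.
$$

So $\varphi_Q\ge0$ when $Q$ is near the identity. ∎

## C Proof of Theorem 2

**Lemma 4 (The signal law fixes the process).** *If $G^*$ is rich and $\nu_G$ is a translate of $\nu_{G^*}$, then $G=G^*$ up to relabeling.*

*Proof.* Call an affine subspace $W$ a *carrier* of a law if the law has a nonzero absolutely continuous part with respect to Lebesgue measure on $W$. For a point, this means an atom.

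The part of $\nu_G$ with support $A$ gives no mass to $W$ if $V_A\not\subset W$. It is singular on $W$ if $V_A\subsetneq W$. Hence the carriers of $\nu_G$ are exactly the spans of its occurring supports. By (2), distinct supports have distinct spans.

Let $a$ be the translation. For every occurring $A$ of $G^*$, the set $V_A^*+a$ is a carrier of $\nu_G$. It is thus a linear subspace, so $a\in V^*_A$. Isolating pairs put $a$ on the lines of two different profiles, so $a=0$. There is therefore a bijection $A\mapsto A'$ of occurring supports with $V_{A'}=V_A^*$.

Let $A_1,A_2$ isolate $i$. By (2), $V_{A_1'\cap A_2'}=\mathbb Rs_i^*$. So some slot $\pi(i)$ of $G$ holds $\pm s_i^*$, and $\pi$ is injective. If $i\in A$, then $s_{\pi(i)}\in V_{A'}$, and (2) gives $\pi(i)\in A'$. Comparing dimensions, $A'=\pi(A)$.

The absolutely continuous parts of the two laws on each common span agree. Concentrations are almost surely positive, so all signs are $+$ and the latent laws match. ∎

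For use in Appendix E we prove part (a) with an addition.

**Addendum.** *Given $R_0$ and a weak neighborhood $\mathcal N$ of $\mu^*$, the constant $\kappa$ can be chosen so that every $G$ in part (a) has two more properties. The relabeling that matches its active profiles to those of $G^*$ puts its latent law in $\mathcal N$. The entire function $F_{G^*}\Phi_1/F_G$ has no zero in $\mathbb B_{R_0}$.*

**Proof of part (a) and the addendum.** Suppose no $\kappa$ works. Take $\kappa_n\to0$, $\kappa_n$-admissible laws $\varphi_{0,n}*\varphi_{1,n}$, and explanations $G_n\in\Pi$ with $\mathcal J(G_n)\ge\mathcal J(G^*)-\kappa_n$, each violating one of the conclusions. By compactness assume $G_n\to G'\in\Pi$. Write $F=F_{G^*}$ and $F_n=F_{G_n}$.

*Step 1 (removing the coprime part).* The function $F_n$ divides $F\Phi_{0,n}\Phi_{1,n}$ and shares no component with $\Phi_{0,n}$. By (F1), $U_n=F\Phi_{1,n}/F_n$ is entire. Additivity gives

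$$
\mathcal J(U_n)=\mathcal J(G^*)+\mathcal J(\varphi_{1,n})-\mathcal J(G_n)\le2\kappa_n .
$$

*Step 2 (equal zeros in growing balls).* Fix $R$. By Proposition 1(b), neither $U_n$ nor $\Phi_{1,n}$ vanishes in $\mathbb B_R$ for large $n$. On this ball $F_n=FW_n$, where $W_n=\Phi_{1,n}/U_n$ is holomorphic and zero-free, and $W_n(0)=1$.

*Step 3 (the limit is the truth).* By Lemma 1, $W_n$ converges on $\mathbb B_R$ to $F_{G'}/F$. By (F2), this limit is zero-free. Since $R$ is arbitrary, Lemmas 2 and 4 show that $G'=G^*$ up to relabeling. In particular $F_{G'}=F$.

*Step 4 (closeness becomes equality).* Step 2 is now the hypothesis of Lemma 3 for $G_n\to G'$. That lemma and the floor show that $G_n$ has exactly the active pool of $G^*$ for large $n$. The two properties of the addendum also hold for large $n$, by Steps 2 and 3. This contradicts the choice of $G_n$.

*Step 5 (the two stated cases).* The truth is an explanation, so an explanation of maximal index has index at least $\mathcal J(G^*)$. Such a maximizer exists, by compactness, Theorem 1(a), and Proposition 1(c).

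Now let $P=\nu_G*\varphi_0'*\varphi_1'$ with $\kappa$-admissible noise. As in Step 1, $F$ divides $F_G\Phi_1'$. Hence $\mathcal J(G^*)\le\mathcal J(G)+\kappa$. ∎

**Proof of part (b).** As in Step 1, $F_{G^*}/F_G$ is entire. Its index is $\mathcal J(G^*)-\mathcal J(G)\le0$, so it has no zeros. Lemmas 2 and 4 identify the process. The noise transform is then $\Psi/F_G$. ∎

## D Proof of Proposition 2

A nonconstant polynomial is *elliptic* if its top-degree form has no real zero other than the origin. Every nonconstant factor of an elliptic polynomial is elliptic.

**Lemma 5 (No elliptic factor).** *No elliptic polynomial $q$ divides any $F_G$.*

*Proof.* If $F_G/q$ is entire, then $\nu_G=q(-\partial)w$ for a compactly supported distribution $w$ (Hörmander, 1983, Theorem 7.3.2). By ellipticity, $w$ is real-analytic outside $X=\bigcup_AV_A$. The complement of $X$ is connected, since $k\le d-2$. Hence $w$ vanishes outside the null set $X$.

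A finite measure belongs to the Sobolev space $W^{-1,p}$ for $1<p<d/(d-1)$. Since $\deg q\ge1$, elliptic regularity gives $w\in L^p_{\rm loc}$. So $w=0$ and $\nu_G=0$, a contradiction. ∎

**Item 1.** Convolution roots of a light-tailed law are light-tailed. So $\Phi$ is the $n$th power of an entire function for every $n$. The multiplicity of a component would be divisible by every $n$, so $\Phi$ has no zeros.

**Item 2.** Here $\Phi(z)=e^{b\cdot z}g(z^\top\Sigma z)$, with $g$ entire and $\Sigma$ positive definite. Each component of $Z(\Phi)$ is the zero set of an irreducible factor of an elliptic polynomial $z^\top\Sigma z-\zeta$. Apply (F1) and Lemma 5.

**Item 3.** The function $\Phi$, and hence each component of $Z(\Phi)$, is invariant under translation by the complexification of $Y^\perp$. A shared component would give a point $z_0$ with $F_G(z_0+\mathrm iw)=0$ for all $w\in Y^\perp$. The orthogonal projection of the measure $e^{z_0\cdot x}\nu_G(dx)$ onto $Y^\perp$ would then vanish. By hypothesis this projection is injective on the compact support of $\nu_G$. So the measure itself would vanish, which is impossible.

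**Item 4.** The components of a product are those of its factors.

**Item 5.** The densities in question form a complete metric space, and convergence in it implies convergence of transforms. Let $\mathcal C_R$ be the set of densities whose transform shares with some $F_G$, $G\in\Pi$, a component that meets $\overline{\mathbb B}_R$. By Baire's theorem it suffices to show that each $\mathcal C_R$ is closed and that the coprime densities are dense.

*Closedness.* Let $\varphi_n\to\varphi$. Suppose $\Phi_n$ and $F_{G_n}$ share a component through $y_n\in\overline{\mathbb B}_R$. Pass to a subsequence with $G_n\to G$ and $y_n\to y$.

If $\Phi$ and $F_G$ share no component through $y$, their common zero set has codimension two at $y$. Some complex two-plane through $y$ then meets that set with $y$ as an isolated point. A small sphere about $y$ in this plane contains no common zero. For large $n$, its translate to $y_n$ contains no common zero of $\Phi_n$ and $F_{G_n}$.

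But the shared component meets the translated plane in an analytic set of positive dimension at $y_n$. This set must reach the sphere, because compact analytic subsets of an open ball are finite. The contradiction shows that $\varphi\in\mathcal C_R$.

*Density.* Approximate $(\varphi(x)e^{a\|x\|^2})^{1/2}$ in $L^2$ by $p(x)e^{-\|x\|^2/2}$, with $p$ a real polynomial. For $n>\deg p$ and small $\zeta>0$, the density proportional to

$$
\big(p(x)^2+\zeta\|x\|^{2n}\big)\,e^{-(1+a)\|x\|^2}
$$

is then close to $\varphi$. Its transform is a Gaussian transform times a polynomial whose top form is a nonzero multiple of $(z\cdot z)^n$. It is coprime by Lemma 5.

**The bound (4).** For one summand with proxy $\sigma$, we have $|\Phi(z)|\le e^{\sigma^2\|z\|^2/2}$. Thus $|\Phi-1|<3$ on $\mathbb B_{1/\sigma}$. The Schwarz lemma gives $|\Phi-1|<1$ on $\mathbb B_{1/(3\sigma)}$, so this ball contains no zero. Hence $m_\Phi(r)=0$ for $r<1/(3\sigma)$, while $m_\Phi(r)\le\sigma^2r^2/2$ for all $r$. Integrate, and add over the summands. ∎

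## E Proof of Theorem 3

Write $F=F_{G^*}$. Layer I proves part (a). Layers II and III show that, generically, finitely many derivatives at one zero of $F$ detect every motion of the pool. Part (b) follows.

### Layer I: one almost sure event

The functions $X_m(z)=e^{z\cdot x^{(m)}}-\Psi(z)$ are independent, identically distributed, and centered in the Hilbert space $L^2(\gamma)$. Sub-Gaussian tails give

$$
\mathbb E\|X_m\|^2\le\int\Psi(2\operatorname{Re}z)\,d\gamma<\infty .
$$

The martingale $\sum_{m\ge2}X_m/(\sqrt m\log m)$ is bounded in mean square, so it converges almost surely. By Kronecker's lemma, $\|\Psi_M-\Psi\|_{L^2(\gamma)}=o(\eta_M)$. The rest of the appendix is deterministic on this event.

For large $M$, the truth is feasible with $U=\Phi$. Write $F_M$ for the transform of $\hat G_M$, and $U_M$ for an entire function that witnesses (5). By the mean value property, the $L^2(\gamma)$ norm of an entire function controls its supremum on each ball. Hence

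$$
\mathcal J(\hat G_M)\ge\mathcal J(G^*)-\frac1M,\qquad \sup_{\mathbb B_R}|F_MU_M-\Psi|\le C_R\,\eta_M . \tag{8}
$$

**Proof of part (a).** Every subsequence has a further subsequence with $\hat G_M\to G'\in\Pi$. By (8) and Lemma 1, $U_M\to U$ with $F_{G'}U=\Psi$. So $G'$ explains $P$. Upper semicontinuity gives $\mathcal J(G')\ge\mathcal J(G^*)$.

By Theorem 2(a), $G'$ has the true active pool. By the floor, $\hat G_M$ eventually has the same active set as $G'$ along this subsequence. For coprime noise, the proof of Theorem 2(b) gives $G'=G^*$ up to relabeling. The first subsequence was arbitrary, so the claims hold for the full sequence. ∎

### Layer II: a dimension count on Taylor polynomials

**Notation.** Let $I$ be the true active set, and put $L=\binom{|I|}{k}$. In this layer $B$ ranges over all $k$-element subsets of $I$. Fix $r\ge L$ so large that

$$
(L+1)\binom{r-L+k}{k}>L\binom{r+k}{k}+d|I| . \tag{9}
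$$

- $\mathcal A$ is the algebra of complex polynomials in $y\in\mathbb C^d$, modulo terms of degree above $r$. Its homogeneous parts are $\mathcal A_m$, and $\mathcal A_{-1}=0$.
- $\mathcal S\subset\mathcal A$ is spanned by the polynomials of the form $p(S_B^\top y)$. Thus $\dim\mathcal S\le L\binom{r+k}{k}$.
- A *tuple* $f=(f_A)$ assigns to each nonempty occurring support $A$ a complex polynomial $f_A$ on $\mathbb C^A$ of degree at most $r$, with $f_A(0)=0$.
- A *motion* $E=(e_i)_{i\in I}$ consists of real vectors $e_i\perp s_i$. Write $E_Ac=\sum_{i\in A}c_ie_i$.

Define two elements of $\mathcal A$:

$$
\bar f=\sum_Af_A(S_A^\top y),\qquad D_Ef=\sum_A\sum_{i\in A}(e_i\cdot y)\,(\partial_if_A)(S_A^\top y).
$$

Call $f$ *degenerate* if $D_Ef\in\mathcal S+\bar f\mathcal A$ for some motion $E\neq0$. The three terms represent changes of the pool, of the latent law, and of the noise.

**Lemma 6.** *The degenerate tuples are nowhere dense.*

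*Proof.* Suppose not.

*Step 1 (a smooth family of solutions).* Regard tuples as points of a real vector space. We use three standard facts (Bochnak et al., 1998). Projections of semialgebraic sets are semialgebraic and admit semialgebraic sections. A semialgebraic set that is somewhere dense has interior. A semialgebraic map on an open set is smooth on a dense open subset.

It follows that on some open set of tuples there is a smooth map $f\mapsto(E,g,U)$, with $E\ne0$, $g\in\mathcal S$, and $U\in\mathcal A$, such that

$$
D_Ef+g=U\bar f. \tag{10}
$$

*Step 2 (a general gradient).* Let $v\cdot y$ be the linear part of $\bar f$. The linear map $f\mapsto v$ is onto the complex span of the active profiles, which has dimension at least $k+2$. So we can fix $f$ in the open set such that $\operatorname{Re}v$ and $\operatorname{Im}v$ are linearly independent modulo every $V_B$.

Write $V_B^{\mathbb C}$ for the complex span of $V_B$. Then $v\notin V_B^{\mathbb C}$, and taking imaginary parts gives

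$$
(V_B^{\mathbb C}+\mathbb Cv)\cap\mathbb R^d=V_B. \tag{11}
$$

At this $f$, some $e_i$ is nonzero, so $e_i\notin\mathbb Rs_i$. By (2), one support $A$ of an isolating pair of size $k$ for $i$ satisfies $e_i\notin V_A$. Fix this $i$ and this $A$.

*Step 3 (differentiation).* Let $\mathcal T$ be the complex span of $\mathcal S$, $\bar f\mathcal A$, and the elements $D_{E'}f$ over all motions $E'$. Since $\bar f$ has no constant term,

$$
\dim\mathcal T\le L\binom{r+k}{k}+d|I|+\sum_{m=0}^r\dim\mathcal A_{m-1}. \tag{12}
$$

Let $p$ be a tuple whose only nonzero entry is at $A$ and is homogeneous of degree $m\ge1$. Differentiating (10) in the direction $p$ gives

$$
D_Ep+D_{E'}f+g'=U'\bar f+U\bar p .
$$

Since $\bar p\in\mathcal S$, it follows that $D_Ep-(U-U(0))\bar p\in\mathcal T$. The first term is homogeneous of degree $m$, and the second contains only higher degrees.

Let $\mathcal T_m$ consist of the degree-$m$ parts of those elements of $\mathcal T$ that have no lower-degree terms. Then $\dim\mathcal T=\sum_m\dim\mathcal T_m$. The space $\mathcal T_m$ contains $(v\cdot y)\mathcal A_{m-1}$, all powers $(x\cdot y)^m$ with $x\in V_B$, and all the elements $D_Ep$.

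*Step 4 (independent functionals).* Fix $L\le m\le r$. A homogeneous polynomial $q$ of degree $m$ acts on $\mathcal A_m$ as the functional $q(\partial_y)$. If $q$ is invariant under translation by $v$, this functional annihilates $(v\cdot y)\mathcal A_{m-1}$. For the tuple with $p_A(w)=(c\cdot w)^m$ we have

$$
q(\partial_y)(x\cdot y)^m=m!\,q(x),\qquad q(\partial_y)D_Ep=m!\,(\partial_{E_Ac}\,q)(S_Ac), \tag{13}
$$

where $\partial_{E_Ac}$ is the derivative in the direction $E_Ac$.

By (2) and (11), for $B\ne B'$ there is a linear form $\lambda_{B,B'}$ that vanishes on $V_{B'}^{\mathbb C}+\mathbb Cv$ but not on all of $V_B$. There is also a linear form $\lambda_*$ that vanishes on $V_A^{\mathbb C}+\mathbb Cv$ and has $\lambda_*(e_i)\ne0$. Put $q_B=\prod_{B'\ne B}\lambda_{B,B'}$, and consider

$$
q=\sum_Bq_Bh_B+\lambda_*q_Ah_* .
$$

Here $h_B$ ranges over the forms of degree $m-L+1$ on $V_B^{\mathbb C}$, and $h_*$ over the forms of degree $m-L$ on $V_A^{\mathbb C}$. Each is extended to $\mathbb C^d$ through a fixed linear projection that kills $v$. So $q$ is invariant under translation by $v$.

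Suppose $q$ annihilates $\mathcal T_m$. By (13), $q$ vanishes on each $V_B$. There it equals $q_Bh_B$, so every $h_B=0$. The second identity in (13) now reads

$$
\lambda_*(E_Ac)\,q_A(S_Ac)\,h_*(S_Ac)=0\quad\text{for all }c .
$$

The first two factors are nonzero polynomials in $c$, so $h_*=0$. Counting the parameters $h_B$ and $h_*$ gives

$$
\dim\mathcal T_m\ge\dim\mathcal A_{m-1}+(L+1)\binom{m-L+k-1}{k-1}.
$$

*Step 5 (summation).* For $m<L$ we still have $\dim\mathcal T_m\ge\dim\mathcal A_{m-1}$. Summing over $m$,

$$
\dim\mathcal T\ge(L+1)\binom{r-L+k}{k}+\sum_{m=0}^r\dim\mathcal A_{m-1}.
$$

Together with (12), this contradicts (9). ∎

### Layer III: from tuples to latent laws

Let $\mu\in\mathcal M$, and let $z_0$ be a zero of $F_{(S,\mu)}$. The *tuple of $\mu$ at $z_0$* consists of the Taylor terms of degrees $1$ to $r$ of the functions

$$
w\longmapsto\int \exp(z_0\cdot S_Ac+w\cdot c)\,\mu_A(dc).
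$$

Since $z_0$ is a zero, $\bar f$ is the Taylor polynomial of $F_{(S,\mu)}(z_0+y)$.

Let $\mathcal O$ be the set of $\mu\in\mathcal M$ that have a zero $z_0$ at which the gradient is nonzero and the tuple lies outside the closure of the degenerate set.

**Lemma 7.** *The set $\mathcal O$ is open and dense in $\mathcal M$.*

*Proof.* Openness follows from (F2) and the continuity of the tuple in $(\mu,z_0)$.

For density, fix $\mu$ and a real vector $\theta$ with $\theta\cdot s_i\ne0$ for all $i\in I$. Lemma 2 gives a zero $z_0=\tau_0\theta$ with $\tau_0$ not real.

For each nonempty occurring $A$, the vector $a=S_A^\top z_0$ is not real. So the exponents $0,a,\bar a$ are distinct. The constant $1$ and the real and imaginary parts of the functions $c^\alpha e^{a\cdot c}$, $|\alpha|\le r$, are therefore linearly independent real-analytic functions. They remain independent in $L^2(\mu_A)$, because $\mu_A$ is absolutely continuous.

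Inverting their Gram matrix gives a real function $g_A$ in their span with

$$
\int g_A\,d\mu_A=0,\qquad\int e^{a\cdot c}g_A\,d\mu_A=0,
$$

and with arbitrarily prescribed complex values of $\int c^\alpha e^{a\cdot c}g_A\,d\mu_A$ for $1\le|\alpha|\le r$. Small prescribed values give a uniformly small $g_A$.

The measures $(1+g_A)\mu_A$, with $\mu_\emptyset$ unchanged, then define nearby laws in $\mathcal M$. The point $z_0$ is still a zero for each of them, and their tuples fill an open set. By Lemma 6, some of these laws lie in $\mathcal O$. ∎

**Proof of part (b).** Let $\mu^*\in\mathcal O$, with zero $z_0$ and tuple $f$. Fix a norm on $\mathcal A$. For a function $H$ holomorphic near $z_0$, write $[H]\in\mathcal A$ for the Taylor polynomial of $H(z_0+y)$. Since $f$ is not degenerate, there is $c_0>0$ with

$$
\operatorname{dist}(D_Ef,\ \mathcal S+\bar f\mathcal A)\ge c_0\max_i\|e_i\|\quad\text{for every motion }E .
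$$

*Step 1 (a linear lower bound).* Let $G=(S',\mu')$ have active set $I$, and put $\delta=\max_{i\in I}\|s_i'-s_i\|$. Let $e_i$ be the part of $s_i'-s_i$ orthogonal to $s_i$. Since the profiles are unit vectors, $s_i'=s_i+e_i+O(\delta^2)$. Uniformly for $\|y\|\le1$,

$$
F_G(z_0+y)=\sum_A\int e^{(z_0+y)\cdot S_Ac}\,\big(1+z_0\cdot E_Ac+y\cdot E_Ac\big)\,\mu'_A(dc)+O(\delta^2).
$$

The first two terms in the bracket contribute an element of $\mathcal S$ to $[F_G]$. The third contributes $D_Ef$ when $\mu'=\mu^*$. This contribution is linear in $E$, and its coefficients are weakly continuous in $\mu'$.

Hence there are $\delta_0>0$ and an open weak neighborhood $\mathcal N$ of $\mu^*$ such that

$$
\operatorname{dist}([F_G],\ \bar f\mathcal A)\ge c_0\delta/4\qquad\text{whenever }\mu'\in\mathcal N,\ \delta\le\delta_0 . \tag{14}
$$

Choose $\kappa$ by the addendum of Appendix C, with this $\mathcal N$ and with $R_0=\|z_0\|+1$.

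*Step 2 (a convergent subsequence).* Take any subsequence of the estimators. As in Layer I, pass to a further subsequence with $\hat G_M\to G'$ and $U_M\to U$. After relabeling, $G'$ has the true active profiles and a latent law in $\mathcal N$. So (14) applies to $\hat G_M$ for large $M$. Moreover

$$
U=\Phi_0\cdot\frac{F\Phi_1}{F_{G'}},
$$

and the second factor has no zero near $z_0$.

*Step 3 (an upper bound on the zero set).* Since $\nabla F(z_0)\ne0$, there are local holomorphic coordinates at $z_0$ whose first coordinate is $F$. Let $Z_0$ be a small coordinate ball about $z_0$ in the hypersurface $\{F=0\}$.

By coprimality and (F1), $\Phi_0$ does not vanish identically on $Z_0$. By Step 2, neither does $U$. On $Z_0$ we have $\Psi=0$, so (8) gives $|F_MU_M|\le C\eta_M$ there. Lemma 1, applied on $Z_0$, gives $|F_M|\le C'\eta_M$ on a neighborhood of $z_0$ in $Z_0$.

In the local coordinates, $F_M$ is a multiple of $F$ plus its restriction to $Z_0$, extended as a constant in the first coordinate. Cauchy's estimates for that restriction give

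$$
\operatorname{dist}([F_M],\ \bar f\mathcal A)\le C''\eta_M .
$$

*Step 4 (conclusion).* By (14), the profile error is $O(\eta_M)$ along the subsequence of Step 2. Every subsequence contains one of this kind. So the ratio of the error to $\eta_M$ is bounded along the full sequence. ∎
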